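# Critical Step Size of the Cooperative Diffusion Gauss-Newton Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract—** Near a zero-residual solution, the Gauss-Newton (GN) method converges with every step size in $(0,1]$, however ill-conditioned the problem is. We ask which networks let the cooperative diffusion GN strategy keep a range of step sizes that is independent of the data. Let $\kappa$ measure the mismatch between the Jacobians of different neighborhoods. Under a mild condition on the weights, we prove that the worst-case critical step size has exact order $\kappa^{-r/(r+1)}$, where $r\in\{0,1,\dots,\infty\}$ is the length of the longest walk in a digraph built from the network. The possible exponents are therefore $0,\frac12,\frac23,\frac34,\dots$ and $1$, and all of them occur. Every network of diameter at least three has exponent $1$. A regular network with uniform weights has exponent $0$ exactly when each component of its complement is 1-walk-regular. On a strongly regular network, every step size below the absolute spectral gap is stable for all data.

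## I. Introduction

The GN method is a standard solver for nonlinear least squares problems such as localization and state estimation. One reason is that inverting the normal matrix frees its step size from the conditioning of the problem. Wu, Xiong and Tan [1] studied a diffusion version, in which each node averages the estimates of its neighbors and then takes a GN step built from the residuals in its neighborhood. They proposed sufficient conditions for convergence that depend on singular value bounds for the data.

Sufficient conditions are also known for gossip-based GN [2], which approximates the network-wide normal matrix by repeated exchanges, and for the Newton-type method Network-GIANT [3]. For a first-order least squares solver with given data, a necessary and sufficient step size bound is obtained in [4]. The closest result in spirit is that of Tu and Sayed [5]: diffusion LMS is stable in the mean on every topology, provided that the individual nodes are stable.

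This paper shows that diffusion GN behaves very differently. We determine the order of its worst-case critical step size, with matching upper and lower bounds. To our knowledge, neither such bounds nor the dependence of their exponent on the topology has appeared before.

Two ideas have precedents. Fractional exponents of eigenvalues arise as circuit means in min-plus perturbation theory [6], and Appendix B borrows the diagonal scaling used there. The generic results of [6] do not settle our problem, because the entries of our matrices satisfy identities that cause essential cancellations. Combinatorial regularity has also been exploited for finite-time consensus [7].

**Notation:** The spectral radius is $\rho(\cdot)$, and $\preceq$ is the semidefinite order. We write $1_S$ for the indicator vector of a set $S$, $\delta_l=1_{\{l\}}$, and $\mathbf 1$ for the all-ones vector. For $v\in\mathbb R^N$, put $v(S)=\sum_{l\in S}v(l)$ and $\operatorname{osc}v=\max v-\min v$. Vectors of the form $\mathbf 1\otimes u$ are called consensus vectors.

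## II. Description of the Step Size Problem

### A. Diffusion Gauss-Newton

Consider a connected undirected network on $\mathcal N=\{1,\dots,N\}$, $N\ge2$. The neighborhood $\mathcal N_k$ includes $k$. Node $l$ has a continuously differentiable residual $f_l$ on $\mathbb R^M$, with Jacobian $F_l$. Residuals may be scalars or vectors. (They are written as scalars in [1], but Assumption 2 of [1] requires $F_l^TF_l\succ0$, which needs vectors when $M\ge2$.)

Let $C=(c_{kl})$ be row stochastic, with $c_{kl}=0$ for $l\notin\mathcal N_k$. For a step size $\alpha\in(0,1]$, the strategy of [1] is

$$
\mathcal X_k^i=\sum_l c_{kl}x_l^i,\qquad
x_k^{i+1}=\mathcal X_k^i-\alpha\Big[\sum_{l\in\mathcal N_k}(F_l^TF_l)(\mathcal X_l^i)\Big]^{-1}\sum_{l\in\mathcal N_k}(F_l^Tf_l)(\mathcal X_l^i). \tag{1}
$$

The non-cooperative version replaces every $\mathcal X^i$ in the update of node $k$ by $x_k^i$.

### B. Error recursion

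We consider either affine residuals, or nonlinear residuals with a common zero $x^*$, at which the Jacobians are then evaluated. The *data* are the matrices $H_l=F_l^TF_l$. Put $Q_k=\sum_{l\in\mathcal N_k}H_l$.

**Assumption 1.** The matrix $C$ is primitive, and every $Q_k$ is positive definite.

Define

$$
G=C\otimes I_M,\qquad (Py)_k=Q_k^{-1}\sum_{l\in\mathcal N_k}H_ly_l,\qquad T=(I-\alpha P)G.
$$

**Lemma 1.** Let Assumption 1 hold.

1. At $\mathbf 1\otimes x^*$, the iteration (1) has derivative $T$, so it converges locally if $\rho(T)<1$. The non-cooperative iteration has derivative $(1-\alpha)I$.
2. Let $f_l(x)=F_lx-b_l$. If $\rho(T)<1$, then (1) converges from every initial point. If $\rho(T)>1$, then from any given initial point it diverges for almost every $(b_l)$.

*Proof:* See Appendix A.

Both $P$ and $G$ fix consensus vectors, so $\rho(T)\ge1-\alpha$. Thus cooperation cannot improve the worst-case local rate at a common zero, in contrast to the qualitative argument in [1]. Our questions concern what it can cost. On which networks is some interval $(0,a)$ of step sizes stable for all data? On the other networks, how fast must the step size shrink?

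## III. Step Size Analysis

### A. Assumptions and data model

The *heterogeneity* of the data is the least $\kappa\ge1$ such that

$$
Q_k\preceq\kappa^2Q_j\quad\text{for all }j,k.
$$

Like GN itself, it is invariant under linear changes of the unknown. The *critical step size* $\alpha^*(\kappa)$ is the supremum of the $a\in[0,1]$ such that $\rho(T)<1$ for all $\alpha\in(0,a)$ and all data of heterogeneity at most $\kappa$, in any dimension.

The next assumption is needed only for the general instability theorem. Let $\pi$ be the stationary distribution of $C$.

**Assumption 2.** At least one of the following holds.

1. $C$ is nonsingular.
2. $C$ is reversible, that is, $\pi_kc_{kl}=\pi_lc_{lk}$, and no node is adjacent to all the others.

The first case covers almost all weights. The uniform, Metropolis and Laplacian rules are reversible.

### B. The amplification digraph

Partition the nodes into *classes* with equal neighborhoods. For a class $J$, the symbols $\mathcal N_J$, $Q_J$ and $(Py)_J$ are unambiguous. The vectors

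$$
v_t^J=C^t1_J,\qquad t\ge1,
$$

describe how an update made by $J$ spreads through the network.

Define a digraph $\mathcal D$ on the classes by

$$
J\to K\iff\text{some }v_t^J\text{ is nonconstant on }\mathcal N_K\setminus\mathcal N_J.
$$

It has no loops, and by Cayley-Hamilton it suffices to test $t\le N$. Let $r$ be the number of arcs in a longest directed path, or $r=\infty$ if $\mathcal D$ has a directed cycle. Put

$$
\theta=\frac r{r+1},\qquad\text{with }\theta=1\text{ if }r=\infty.
$$

The motivation is as follows. Class $J$ can move far in a direction that its neighborhood observes poorly. The fit at $K$ amplifies this move only when two nodes of $\mathcal N_K\setminus\mathcal N_J$ receive different shares of it. A loop with $r$ such steps and one ordinary step has gain of order $\alpha^{r+1}\kappa^r$.

**Lemma 2.** Let $C$ be primitive.

1. If the diameter is at least three, then $r=\infty$. More precisely, $J\to K$ whenever $\mathcal N_J\cap\mathcal N_K=\emptyset$.
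2. If the diameter is at most two, then $J$ has no outgoing arc if and only if every $v_t^J$ is constant outside $\mathcal N_J$.
3. If Assumption 2 holds and the network is not complete, then for all $J,K$ some $v_t^J$ is nonconstant on $\mathcal N_K$.

*Proof:* See Appendix A.

### C. The critical exponent

Define the finite mixing constant $\tau=\sum_j\sum_{t\ge0}\operatorname{osc}(C^t\delta_j)$.

**Theorem 1.** Let Assumption 1 hold, and let the heterogeneity be at most $\kappa$. If $\alpha\le\kappa^{-\theta}/(3\tau)$, then $\rho(T)=1-\alpha$.

*Proof:* See Appendix B.

**Theorem 2.** Let $C$ be primitive, let Assumption 2 hold, and let $r\ge1$. There are $c,\alpha_0>0$, depending only on the network and $C$, with the following property. Whenever $\kappa\ge2\sqrt N$ and $c\kappa^{-\theta}\le\alpha\le\alpha_0$, some data of heterogeneity at most $\kappa$ have $\rho(T)>1$. They can be chosen with $M\le2N$ and $\kappa^{-2}I\preceq H_l\preceq I$.

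Moreover, every $\alpha\in(0,1]$ outside a finite set has $\rho(T)>1$ for some data.

*Proof:* See Appendix C.

Under Assumptions 1 and 2, the two theorems give our main result:

$$
\boxed{\ \alpha^*(\kappa)=\Theta(\kappa^{-\theta})\quad\text{as }\kappa\to\infty.\ } \tag{2}
$$

In particular, a data-independent interval $(0,a)$ of stable step sizes exists if and only if $r=0$. The same order holds with $\kappa$ replaced by the ratio $\sigma_{\max}/\sigma_{\min}$ of [1]. Indeed, the heterogeneity is at most $\sqrt N\sigma_{\max}/\sigma_{\min}$, and the data in Theorem 2 have $\sigma_{\max}/\sigma_{\min}\le\kappa$.

### D. Networks of diameter at least three

For these networks, two unknowns suffice and Assumption 2 is unnecessary.

**Theorem 3.** Let $C$ be primitive and let the diameter be at least three. There are $c,\alpha_0>0$ such that, for each small $\epsilon>0$, the following data exist with $M=2$ and heterogeneity $\kappa=\Theta(1/\epsilon)$.

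1. Scalar residuals with $\rho(T)>1$ for every $\alpha\in[c/\kappa,\alpha_0]$.
2. If $c_{kl}>0$ for all $l\in\mathcal N_k$, vector residuals with $\rho(T)>1$ for every $\alpha\in[c/\kappa,1]$.

*Proof:* See Appendix D.

On an affine problem from part 2, every constant step size has $\rho(T)\ge1-c/\kappa$. The non-cooperative method with $\alpha=1$ reaches its fixed point in one iteration.

### E. Networks of diameter at most two

Here *generic weights* means almost every $C$ with $c_{kl}>0$ for all $l\in\mathcal N_k$.

**Corollary 1.** On a network of diameter at most two with generic weights, (2) holds, and $J\to K$ if and only if $|\mathcal N_K\setminus\mathcal N_J|\ge2$. Hence $\theta=0$ exactly when each node has at most one non-neighbor. Every finite value of $r$ occurs for some network.

Special weights give many more networks with $\theta=0$. A connected graph is *1-walk-regular* [8] if, for each $t$, the number of walks of length $t$ between two vertices at distance $0$ or $1$ depends only on that distance.

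**Corollary 2.** On a regular network with uniform weights, (2) holds, and $\theta=0$ if and only if each component of the complement graph is 1-walk-regular.

A regular graph is *strongly regular* if the number of common neighbors of two distinct nodes depends only on whether they are adjacent. In this case the bound is free of $N$ as well as of the data.

**Theorem 4.** Let the network be strongly regular and not complete, with uniform weights. Let $\lambda$ be the second largest eigenvalue modulus of $C$. For all data satisfying Assumption 1,

$$
\rho(T)\le\max\{1-\alpha,\ \lambda+\alpha\}.
$$

In particular, every $\alpha<1-\lambda$ is stable.

*Proof of Corollaries 1 and 2 and Theorem 4:* See Appendix E.

The threshold $1-\lambda$ cannot be multiplied by a universal constant greater than one. On $K_{d,d}$ with $H_l=I$, the matrix $T$ has the eigenvalue $-\lambda(1+\alpha\lambda)$, where $\lambda=(d-1)/(d+1)\to1$. Stability then requires $\alpha<(1-\lambda)/\lambda^2$.

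As an illustration, take uniform weights on a ring. With five nodes, every $\alpha\le0.46$ is stable for all data in all dimensions. With six nodes, every $\alpha\in(0,1]$ diverges on some linear least squares problem in two unknowns.

## IV. Conclusions

The worst-case step size of diffusion GN is governed by a longest walk in the amplification digraph. This identifies the networks that keep a data-independent step size and gives the exact order of the loss on the others.

For nonlinear residuals, our statements are local and concern a common zero. For inconsistent affine residuals, they concern convergence to the fixed point of (1), which need not be the centralized solution. Sharpness of the intermediate exponents is proved with vector residuals. For networks of diameter two that violate Assumption 2, we prove only the sufficient condition of Theorem 1.

## Appendix A: Proofs of Lemmas 1 and 2

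*Lemma 1.* Near a common zero, $f_l(x)=F_l(x^*)(x-x^*)+o(\|x-x^*\|)$, and the matrices multiplying the residuals in (1) are continuous. This gives both derivatives. If $\rho(T)<1$, local convergence follows in a norm for which $\|T\|<1$.

In the affine case $x^{i+1}=Tx^i+\alpha Yb$, where $(Yb)_k=Q_k^{-1}\sum_{l\in\mathcal N_k}F_l^Tb_l$ and $P=Y\operatorname{diag}(F_l)$. Convergence for $\rho(T)<1$ is immediate.

Let $w$ be a left eigenvector of $T$ with eigenvalue $z$, $|z|>1$. If $wY=0$, then $wG=zw$, contradicting $\rho(G)=1$. So $wx^i+\alpha wYb/(z-1)$ is nonzero at $i=0$ for almost every $b$. This quantity is multiplied by $z$ at each iteration. ∎

*Lemma 2.* Part 2 holds because any two nodes lie in a common neighborhood.

For parts 1 and 3 the network is not complete, so $0<\pi(J)<1$. Suppose that every $v_t^J$ is constant on $\mathcal N_K$, and let $k\in K$. Then $v_{t+1}^J(k)=v_t^J(k)$. Since $v_t^J\to\pi(J)\mathbf 1$, we get

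$$
v_t^J=\pi(J)\quad\text{on }\mathcal N_K,\qquad t\ge1.
$$

In particular $v_1^J(k)>0$, so $\mathcal N_K$ meets $J$ and therefore contains $J$. This is impossible for disjoint neighborhoods, which proves part 1.

If $C$ is nonsingular, Cayley-Hamilton gives a finite sum $I=\sum_{t\ge1}a_tC^t$, and $\sum a_t=1$. Hence $1_J(k)=\pi(J)$, a contradiction. If $C$ is reversible, then

$$
\sum_l\pi_lv_1^J(l)^2=\sum_{l\in J}\pi_lv_2^J(l)=\pi(J)^2=\Big(\sum_l\pi_lv_1^J(l)\Big)^2.
$$

So $v_1^J$ is a positive constant and $\mathcal N_J=\mathcal N$, contradicting the second case of Assumption 2. ∎

## Appendix B: Proof of Theorem 1

The matrix $\widetilde T=G(I-\alpha P)$ has the same spectrum as $T$ and acts as $1-\alpha$ on consensus vectors. We construct a norm on the quotient by these vectors in which it contracts.

### A. One neighborhood fit

Write $|u|_K=(u^TQ_Ku)^{1/2}$. Since a least squares fit is an orthogonal projection,

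$$
|(Py)_K|_K^2\le\sum_{l\in\mathcal N_K}y_l^TH_ly_l. \tag{3}
$$

Let $y=v\otimes u$, let $\beta_K$ be any entry of $v$, and write $(Py)_K=\beta_Ku+u_K$. Apply (3) to $(v-\beta_K\mathbf 1)\otimes u$. For any class $J$, this gives

$$
|u_K|_K\le
\begin{cases}
\kappa\operatorname{osc}(v)\,|u|_J&\text{always},\\
\operatorname{osc}(v)\,|u|_J&\text{if }v=\beta_K\text{ on }\mathcal N_K\setminus\mathcal N_J.
\end{cases} \tag{4}
$$

Moreover,

$$
\widetilde T(v\otimes u)=Cv\otimes u-\alpha\sum_Kv_1^K\otimes u_K-\alpha\Big(\sum_K\beta_Kv_1^K\Big)\otimes u. \tag{5}
$$

### B. The norm

Put $\|v\|_*=\sum_{t\ge0}\operatorname{osc}(C^tv)$. Then

$$
\|Cv\|_*=\|v\|_*-\operatorname{osc}v,\qquad \|v\|_*\le\tau\operatorname{osc}v,\qquad \sum_K\|v_1^K\|_*\le\tau.
$$

Let $\mu=\kappa^\theta$. If $r<\infty$, let $\ell(J)$ be the length of a longest path starting at $J$, and put $\omega_J=\kappa^{\ell(J)/(r+1)}$. If $r=\infty$, put $\omega_J=1$. In both cases,

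$$
1\le\omega_J\le\mu,\qquad \kappa\omega_K\le\mu\omega_J\quad\text{whenever }J\to K. \tag{6}
$$

A *term of class $J$* is a tensor $v\otimes u$ with a weight $\omega$ and cost $\omega\|v\|_*|u|_J$. We allow two kinds:

- A *primary* term has $v\in\operatorname{span}\{v_t^J:t\ge1\}$ and $\omega=\omega_J$.
- A *secondary* term has arbitrary $v$ and $\omega=\kappa$.

Let $\|y\|_\circ$ be the infimum of the total cost over all expressions of $y$ as a finite sum of terms. This is a finite seminorm that vanishes on consensus vectors. It dominates a positive multiple of $\max_{k,l}\|y_k-y_l\|$, so it is a norm on the quotient.

### C. Contraction

Take a term of class $J$ and weight $\omega$, and bound the three parts of (5).

The first part is a term of the same class and kind, with cost $\omega(\|v\|_*-\operatorname{osc}v)|u|_J$.

In the second part, regard $v_1^K\otimes u_K$ as primary of class $K$. We claim that

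$$
\omega_K|u_K|_K\le\mu\omega\operatorname{osc}(v)|u|_J.
$$

If the original term is secondary, or if $J\to K$, this follows from (6) and the first line of (4). Otherwise $v$ is constant on $\mathcal N_K\setminus\mathcal N_J$, and we choose $\beta_K$ so that the second line of (4) applies. The second part therefore costs at most $\alpha\tau\mu\omega\operatorname{osc}(v)|u|_J$.

Regard the third part as secondary of class $J$. Its cost is at most $\alpha\tau\kappa\operatorname{osc}(v)|u|_J$, so it obeys the same bound when $\kappa\le\mu\omega$. By (6), this can fail only if the original term is primary, $r<\infty$, and $J$ has no outgoing arc. In that case Lemma 2 shows that $v$ is constant outside $\mathcal N_J$. All the $\beta_K$ can then be chosen equal. Since $\sum_Kv_1^K=\mathbf 1$, the third part has cost zero.

As $2\alpha\tau\mu\le2/3$, the total cost is at most

$$
\omega|u|_J\big(\|v\|_*-\tfrac13\operatorname{osc}v\big)\le\Big(1-\frac1{3\tau}\Big)\omega\|v\|_*|u|_J.
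$$

Hence the spectral radius on the quotient is at most $1-1/(3\tau)\le1-\alpha$. ∎

## Appendix C: Proof of Theorem 2

Stability bounds a polynomial in the data. We extend this bound to non-symmetric matrices, where one cycle of classes can be isolated. The constants $c_1,c_2,c_3$ depend only on the network and $C$.

### A. A determinant bound

For real $z>1$, put $R_{lJ}=\sum_{t\ge1}z^{-t}v_t^J(l)$. Fix $z$ so that $R_{lJ}\ne R_{l'J}$ whenever $v_t^J(l)\ne v_t^J(l')$ for some $t$. This excludes only the zeros of finitely many nonzero rational functions.

Define block matrices indexed by classes, and a determinant:

$$
\mathbf Q=\operatorname{diag}(Q_K),\qquad \mathbf W_{KJ}=\sum_{l\in\mathcal N_K}R_{lJ}H_l,\qquad \Psi=\det(\mathbf Q+\alpha\mathbf W).
$$

We have $zI-T=zI-G+\alpha PG$, and the block rows of $P$ agree within each class. The identity $\det(I+XY)=\det(I+YX)$ therefore gives

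$$
\det(zI-T)=\det(zI-G)\,\Psi/\det\mathbf Q.
$$

Consequently,

$$
\rho(T)\le1\quad\Longrightarrow\quad|\Psi|\le\Big(\frac{z+1}{z-1}\Big)^{NM}\det\mathbf Q. \tag{7}
$$

This also holds for complex Hermitian data. Such data yield real data of twice the dimension, through $A+\mathrm iB\mapsto\left(\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\right)$. The substitution preserves $\rho(T)$ and all semidefinite inequalities.

### B. A cycle of classes

Choose distinct classes $J_0\to J_1\to\dots\to J_{m-1}$, with $m\ge2$ and indices read modulo $m$, as follows.

- If $r=\infty$, take a directed cycle, and put $p=m$ and all $e_s=1$.
- If $r<\infty$, take a longest path, so $m=r+1$. Put $p=r$, $e_0=2$, and $e_s=1$ for $s\ne0$.

Then $\theta=p/m$ and $\sum_se_s=2m-p$. Write $S_s=\mathcal N_{J_s}$. We choose $g^s\in\mathbb R^N$ such that

$$
g^s(S_s)=g^s(S_{s-1})=0,\qquad \gamma_s:=\sum_{l\in S_s}g^s(l)R_{lJ_{s-1}}\ne0. \tag{8}
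$$

If $e_s=1$, the arc $J_{s-1}\to J_s$ provides $g^s=\delta_l-\delta_{l'}$ with $l,l'\in S_s\setminus S_{s-1}$.

If $e_0=2$, we use Lemma 2(3). When $S_{m-1}\subseteq S_0$, take $g^0=\delta_l-\delta_{l'}$ with $l,l'\in S_{m-1}$ and $R_{lJ_{m-1}}\ne R_{l'J_{m-1}}$. Otherwise take such a pair in $S_0$, and adjust one entry in $S_{m-1}\setminus S_0$ to make $g^0(S_{m-1})=0$.

### C. Extension of the bound

For $0<\epsilon\le1$, define two families of $m\times m$ diagonal matrices. The $s$th entry of $D_l$ is $\epsilon$ if $l\in S_s$, and $1$ otherwise. The $s$th entry of $\Delta_K$ is $\epsilon$ if $\mathcal N_K\subseteq S_s$, and $1$ otherwise. Write $\prod_K\det\Delta_K=\epsilon^\nu$, and set

$$
H_l=D_lB_lD_l.
$$

Fix $\alpha$ and $\kappa\ge2\sqrt N$. Suppose that $\rho(T)\le1$ for all data meeting the restrictions in Theorem 2. Let $\epsilon_0=\sqrt N/\kappa$ and $\epsilon\in[\epsilon_0,2\epsilon_0]$.

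For Hermitian $B_l$ with $\frac12I\preceq B_l\preceq I$, we have

$$
\tfrac12\epsilon^2I\preceq H_l\preceq I,\qquad \epsilon^2I\preceq Q_K\preceq N\Delta_K^2.
$$

The real versions of these data meet the restrictions, so (7) gives $|\epsilon^{-2\nu}\Psi|\le c_1$.

Now $\Psi$ is a polynomial of degree at most $Nm$ in the complex entries of the $B_l$. A polynomial vanishing on an open set of Hermitian tuples vanishes identically. So the supremum over the above tuples is a norm on this finite-dimensional space of polynomials. By equivalence of norms,

$$
|\epsilon^{-2\nu}\Psi|\le c_2 \tag{9}
$$

on any fixed bounded set of complex tuples $(B_l)$, Hermitian or not.

### D. A test tuple

Choose $j_s\in S_s$ and put $w^s=\mathbf 1-|S_s|\delta_{j_s}$. Then $w^s(S_s)=0$, while $w^s$ has nonzero sum on every nonempty proper subset of $S_s$. For a small fixed $\eta>0$, set

$$
(H_l)_{ss}=(D_l)_{ss}^2\,w^s(l),\qquad (H_l)_{s,s-1}=\eta\,\epsilon^{e_s}g^s(l),
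$$

with all other entries zero. When $e_s=1$, the vector $g^s$ is supported in $S_s\setminus S_{s-1}$. Hence the entries of $B_l=D_l^{-1}H_lD_l^{-1}$ are polynomials in $\epsilon$, and (9) applies.

By (8), row $s$ and column $s$ of $Q_{J_s}$ vanish. Let $\mathbf Q'$ be $\mathbf Q$ with these $m$ rows and columns removed. Let $\mathbf W'$ be the principal submatrix of $\mathbf W$ on the removed indices. Then $\Psi$ is divisible by $\alpha^m$, and its coefficient of $\alpha^m$ is $\det\mathbf Q'\det\mathbf W'$.

The matrices $\Delta_K^{-1}Q_K\Delta_K^{-1}$ are polynomial in $\epsilon$, with off-diagonal entries $O(\eta)$. At $\epsilon=0$, the $s$th diagonal entry is $|\mathcal N_K\setminus S_s|$ if $\mathcal N_K\not\subseteq S_s$, and $w^s(\mathcal N_K)$ otherwise. It is nonzero unless $K=J_s$. So, for $\eta$ small enough,

$$
\det\mathbf Q'=\epsilon^{2\nu-2m}\varphi(\epsilon)
$$

with a polynomial $\varphi$ satisfying $\varphi(0)\ne0$.

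The only possibly nonzero entries of $\mathbf W'$ are $\mathbf W'_{ss}=\epsilon^2a_s$, with $a_s$ constant, and $\mathbf W'_{s,s-1}=\eta\epsilon^{e_s}\gamma_s$. Thus

$$
\det\mathbf W'=\epsilon^{2m}\prod_sa_s+(-1)^{m-1}\eta^m\epsilon^{2m-p}\prod_s\gamma_s.
$$

It follows that

$$
\epsilon^{-2\nu}\Psi=\alpha^m\sum_i\chi_i(\alpha)\epsilon^i,\qquad \chi_{-p}(0)\ne0,
$$

where the sum is over finitely many integers and the $\chi_i$ are fixed polynomials.

By (9), this Laurent polynomial is bounded by $c_2$ for $\epsilon/\epsilon_0\in[1,2]$. Equivalence of norms bounds each of its coefficients in the variable $\epsilon/\epsilon_0$. Therefore

$$
\alpha^m|\chi_{-p}(\alpha)|\,\kappa^p\le c_3. \tag{10}
$$

Choose $\alpha_0\in(0,1]$ so that $\chi_{-p}$ has no zero in $[0,\alpha_0]$. For large $c$, (10) fails whenever $c\kappa^{-p/m}\le\alpha\le\alpha_0$. For any fixed $\alpha>0$ that is not a zero of $\chi_{-p}$, it also fails once $\kappa$ is large. ∎

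## Appendix D: Proof of Theorem 3

Choose classes $J_0,J_1$ whose neighborhoods $S_0,S_1$ are disjoint and minimal under inclusion. For $s=0,1$, let $g^s=\delta_l-\delta_{l'}$ for two distinct nodes of $S_s$, specified below. Let $\mathrm e_0,\mathrm e_1$ be the coordinate vectors of $\mathbb R^2$.

In both constructions, $Q_{J_s}$ is diagonal, with $s$th entry of order $\epsilon^2$ and other entry of order one. Every other $Q_K$ has a positive definite limit as $\epsilon\to0$. Hence $\kappa=\Theta(1/\epsilon)$, and direct substitution gives

$$
P=P_\epsilon+\epsilon^{-1}UV^T,\qquad
U=[1_{J_0}\otimes\mathrm e_0,\ 1_{J_1}\otimes\mathrm e_1],\qquad
V=[\beta_0g^0\otimes\mathrm e_1,\ \beta_1g^1\otimes\mathrm e_0].
$$

Here $\beta_s>0$ are constants, and $P_\epsilon$ has a limit $P_0$. Put $T_\epsilon=(I-\alpha P_\epsilon)G$ and $Z_\epsilon=V^TG(zI-T_\epsilon)^{-1}U$. Then

$$
\det(zI-T)=\det(zI-T_\epsilon)\Big(1+\frac\alpha\epsilon\operatorname{tr}Z_\epsilon+\frac{\alpha^2}{\epsilon^2}\det Z_\epsilon\Big). \tag{11}
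$$

Suppose that some real $z>1$ satisfies

$$
z>\rho(T_0)\quad\text{and}\quad\det Z_0<0\qquad\text{for all }\alpha\in[0,a]. \tag{12}
$$

By compactness, there is $c'$ such that (11) is negative for small $\epsilon$ and $c'\epsilon\le\alpha\le a$. Then $T$ has a real eigenvalue greater than $z$. It remains to establish (12).

*Part 1.* Take the row vectors

$$
F_l=(\epsilon g^0(l),\,1)\ \text{ on }S_0,\qquad F_l=(1,\,\epsilon g^1(l))\ \text{ on }S_1,\qquad F_l=(1,\,l)\ \text{ elsewhere}.
$$

By minimality, every neighborhood other than $S_0,S_1$ contains two rows with nonparallel limits. The stated structure therefore holds, with $\beta_s=1/2$.

At $\alpha=0$ we have $T_0=G$, and $Z_0$ is antidiagonal with entries $\frac12\sum_lg^s(l)R_{lJ_{1-s}}$. Take $z$ as in Appendix C. By Lemma 2(1), the $g^s$ can be chosen to make both entries positive. Continuity gives (12) for some $a=\alpha_0>0$.

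*Part 2.* Let $d_s(l)$ be the distance from $J_s$ to $l$, and let $\xi\ge1$. Put $h_l^s=\epsilon^2\xi^{d_s(l)}$ on $S_s$, and $h_l^s=\xi^{d_s(l)}$ elsewhere. Let $H_l$ have diagonal $(h_l^0,h_l^1)$ and off-diagonal entry $\epsilon(g^0(l)+g^1(l))/2$. These matrices are positive definite, and the stated structure holds with $\beta_s^{-1}=2\sum_{l\in S_s}\xi^{d_s(l)}$.

Now $P_0$ acts on coordinate $s$ separately, through a stochastic matrix $P^s$. Thus $\rho(T_0)\le2$, and $Z_0$ is antidiagonal with entries

$$
\beta_{1-s}\sum_{t\ge1}z^{-t}(g^{1-s})^Ty_t,\qquad y_1=C1_{J_s},\quad y_{t+1}=C(I-\alpha P^s)y_t. \tag{13}
$$

Choose $g^{1-s}=\delta_l-\delta_k$, where $k\in J_{1-s}$ and $l$ is a neighbor of $k$ with $d_s(l)=d_s(k)-1$.

First replace $P^s$ by its limit as $\xi\to\infty$. Each row then averages over the nodes of its neighborhood that are farthest from $J_s$. By induction, $y_t$ vanishes at distance greater than $t$, and is positive and independent of $\alpha$ at distance $t$. Indeed, $P^sy_t$ vanishes at every node whose neighborhood contains a node at distance greater than $t$. So $y_{t+1}=Cy_t$ at all distances greater than $t$.

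The first nonzero coefficient of the series in (13) is therefore positive and independent of $\alpha$. Also $\|y_t\|_\infty\le2^t$. For large $z>2$, both series are thus positive uniformly in $\alpha\in[0,1]$. By continuity this remains true for a large finite $\xi$. This proves (12) with $a=1$. ∎

## Appendix E: Proofs of Corollaries 1 and 2 and Theorem 4

*Corollary 1.* The polynomial $\det C$ is nonzero at $C=I$, so generic weights are nonsingular.

Let $l,l'$ be distinct nodes outside $\mathcal N_J$. The vector $v_1^J$ vanishes at $l$, is positive at some neighbor $i$ of $l$, and does not depend on row $l$ of $C$. Moving weight from $c_{ll}$ to $c_{li}$ changes $v_2^J(l)$ but not $v_2^J(l')$. So these two values differ generically. This proves the description of the arcs, and Lemma 2(2) gives the criterion for $\theta=0$.

For $N\ge4$, join distinct nodes $j,k$ when $j+k>N$, and put $q=\lfloor N/2\rfloor$. For $j<k$ we have $\mathcal N_j\setminus\mathcal N_k\subseteq\{j\}$, so arcs can only increase the label. Also

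$$
|\mathcal N_k\setminus\mathcal N_j|=
\begin{cases}
k-j+1&\text{if }k\le q,\\
k-j-1&\text{if }j\le q\text{ and }j+k>N,\\
k-j&\text{otherwise}.
\end{cases}
$$

Arcs starting above $q$ increase the label by at least two, and arcs leaving $q$ increase it by at least three. A longest path is therefore $1\to\dots\to q-1\to q+1\to q+3\to\cdots$, and

$$
r=q-1+\lfloor(N-q-1)/2\rfloor.
$$

This equals $1$ at $N=4$, is unbounded, and grows by at most one when $N$ increases by one. Complete networks give $r=0$. ∎

*Corollary 2.* The complete network is trivial. Otherwise $C$ is symmetric and Assumption 2 holds. Columns of $C$ in one class are equal, so $v_t^J=|J|C^t\delta_j$ for $j\in J$.

By Lemma 2, $r=0$ exactly when, for every $j$ and $t$, the entry $(C^t)_{lj}$ is constant over $l\notin\mathcal N_j$. Let $n=|\mathcal N_j|$, and let $\bar A$ be the adjacency matrix of the complement. Since $nC=\mathbf 1\mathbf 1^T-\bar A$ and the complement is regular, $(nC)^t-(-\bar A)^t$ is a multiple of $\mathbf 1\mathbf 1^T$.

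The condition thus says that $\bar A^t$ is constant on the complement edges at each vertex. By symmetry, this means constancy on the edges of each component. Constancy of the diagonal on that component then follows from $(\bar A^{t+1})_{jj}=\sum_l\bar A_{jl}(\bar A^t)_{lj}$. Together these two properties are 1-walk-regularity. ∎

*Theorem 4.* Let $n=|\mathcal N_k|$. By strong regularity, each $C^t$ is a linear combination of $I$, $C$ and $\mathbf 1\mathbf 1^T$. So it has a single value $\beta_t$ on pairs of distinct nonadjacent nodes. Put $A_t=C^t-\beta_t\mathbf 1\mathbf 1^T$.

Row $l$ of $A_t$, written as a vector $a$, is supported on $\mathcal N_l$. Its projection orthogonal to $\mathbf 1$ is $C^t\delta_l-\mathbf 1/N$. By Cauchy-Schwarz,

$$
\Big(1-\frac nN\Big)\|a\|^2\le\Big\|C^t\delta_l-\frac{\mathbf 1}N\Big\|^2\le\lambda^{2t-2}\Big(\frac1n-\frac1N\Big).
$$

Hence $n\|a\|^2\le\lambda^{2t-2}$.

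On complex vectors use the norm $\|u\|_Q^2=\sum_ku_k^*Q_ku_k$. For $w=(A_t\otimes I)u$, inequality (3) and Cauchy-Schwarz give

$$
\|Pw\|_Q^2\le n\sum_lw_l^*H_lw_l\le\lambda^{2t-2}\sum_l\sum_{j\in\mathcal N_l}u_j^*H_lu_j=\lambda^{2t-2}\|u\|_Q^2.
$$

For $|z|>\lambda$, the operator $L=\sum_{t\ge1}z^{-t}P(A_t\otimes I)$ therefore has norm at most $1/(|z|-\lambda)$. It preserves the consensus subspace.

Let $G(I-\alpha P)y=zy$ with $y\ne0$, $|z|>\lambda$ and $z\ne1-\alpha$. Then $y$ is not a consensus vector. Put $u=Py$, so that $(zI-G)y=-\alpha Gu$. Modulo consensus vectors, the Neumann series gives

$$
y\equiv-\alpha\sum_{t\ge1}z^{-t}(A_t\otimes I)u.
$$

Thus $u\not\equiv0$ and $u\equiv-\alpha Lu$. So $-1/\alpha$ is an eigenvalue of $L$, which forces $|z|\le\lambda+\alpha$. ∎
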